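# A Few Expert Opinions Suffice: Optimal Accuracy for Selection Problems in Crowdsourcing

Claude

*Autonomous unpublished manuscript*

εἷς ἐμοὶ μύριοι, ἐὰν ἄριστος ᾖ.

*To me one is worth ten thousand, if he is the best.* [Heraclitus, fragment 49]

## ABSTRACT

In the threshold model of crowdsourcing, naïve workers compare two elements correctly when their values differ by more than $\delta_n$, and answer arbitrarily otherwise. Experts do the same with a threshold $\delta_e\le\delta_n$. We determine the accuracy attainable with a *constant* number of expert comparisons for every *selection problem*, that is, every task of naming one element determined by the ranking of the input. Examples are the maximum, the median, bottleneck edges, and values of game trees.

For $\delta_e>0$ there is a dichotomy. Either no algorithm guarantees bounded error with probability above $1/2$, or error $\delta_n+\delta_e$ is attainable with probability $1-\eta$ using $\binom n2$ naïve and $O(\eta^{-4})$ expert comparisons. The number of expert comparisons is independent of the input size $n$, and we assume nothing about the values. This error is optimal for every solvable family of problems with an unbounded number of possible answers and every fixed $\eta<1/2$. Without experts the optimum is $2\delta_n$.

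For the maximum and fixed $\eta<1/2$, we reduce the naïve comparisons to $O(n)$, and we show that any smaller error requires $\Omega(n)$ expert comparisons.

**Keywords:** crowdsourcing; experts; imprecise comparisons; selection; tournaments

## 1. INTRODUCTION

Some questions cannot be settled by asking more people. If two cars have similar prices, untrained workers may be unable to tell which is more expensive, and a majority vote does not repair this. Anagnostopoulos, Becchetti, Fazzone, Mele, and Riondato [6] documented this barrier. They proposed a model with two classes of workers: cheap *naïve* workers with threshold $\delta_n$, and scarce *experts* with a smaller threshold $\delta_e$.

Their max-finding algorithm has the crowd prepare a shortlist that contains the maximum, which the experts then examine. The length of the shortlist is proportional to $u_n$, the number of elements within $\delta_n$ of the maximum. This number must be estimated in advance, and it can be as large as $n$. Expert time, however, does not usually grow with the data. We therefore ask what a fixed amount of it is worth on an arbitrary input, and for which tasks.

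Consider three cars priced at \$100K, \$110K, and \$120K, and a crowd with threshold \$10K. The crowd may answer in a cycle, in which case any car that we choose could be \$20K below the best. The same symmetry can occur among a million cars. An expert who inspects a few dozen of them will almost never see the most expensive one, so her opinion might seem useless.

In fact, 300 expert comparisons reduce the error from $2\delta_n$ to $\delta_n+\delta_e$ with probability $0.9$, however many cars there are. To improve on this, the expert must see a constant fraction of the cars. The same 300 comparisons suffice for the median, and for every other selection problem that imprecise workers can solve at all.

### 1.1 Contributions and Roadmap

We assume throughout that workers make no mistakes above their thresholds. Below the thresholds their answers may be chosen by an adaptive adversary, unless we say otherwise. Our algorithms do not need to know the thresholds.

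- We identify the selection problems that can be solved with bounded error when $\delta_e>0$. We call them *stable* (Sections 3.2 and 4.3).
- We solve every stable problem with error $\delta_n+\delta_e$ and failure probability $\eta$, using $\binom n2$ naïve and $O(\eta^{-4})$ expert comparisons (Sections 4.1 and 4.2).
- We prove a matching lower bound for each stable problem. For fixed $\eta<1/2$, a smaller error requires a number of expert comparisons linear in the *width* of the problem. The width is at least $n/2$ for every order statistic (Section 4.3).
- For perfect experts ($\delta_e=0$), we show that the optimal failure probability for error below $2\delta_n$ with $q$ expert comparisons tends to exactly $2^{-(q+1)}$ as the width grows (Section 4.3).
- For the maximum and fixed $\eta$, we reduce the naïve comparisons to $O(n)$. For every stable problem we reduce them to $O(n\log n)$, provided that the naïve answers are fixed in advance and error $\delta_n+2\delta_e$ is acceptable (Section 5).

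## 2. RELATED WORK

Ajtai et al. [4] studied sorting and selection with a single threshold $\delta$ and showed that $2\delta$ is the best possible error. We use their deterministic algorithm 2-MaxFind. Given $s$ elements, it makes $O(s^{3/2})$ comparisons and returns an element within $2\delta$ of the largest. Acharya et al. [1] attained error $2\delta$ for the maximum with $O(n\log(1/\eta))$ comparisons against an adaptive adversary. They also showed that a smaller error cannot be guaranteed with probability noticeably above $1/2$, and Theorem 3 builds on their instance. Trevisan [19] gave near-linear randomized algorithms for sorting and selection with error a constant multiple of $\delta$.

With two classes, Anagnostopoulos et al. [6] find the maximum with error $2\delta_e$ using $O(nu_n)$ naïve and $O(u_n^{3/2})$ expert comparisons. This is more accurate than our guarantee, but the expert cost grows with $u_n$. Corollary 2 combines the two guarantees. Vitercik et al. [20] use exact expert verifications to sort crowdsourced data. Oettershagen [17] studies top-$k$ selection with weak and strong value oracles, where the number of strong calls again depends on the number of near-ties. Steinhardt et al. [18] need only a constant amount of trusted work, in a different model in which a fraction of the crowd is reliable.

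The closest combinatorial result is due to Afek, Gafni, and Linial [2]. For any two tournaments on the same vertices, some vertex reaches every other by an arc of either tournament, or by an arc of the first followed by an arc of the second. In our setting such a vertex is within $\delta_n+\delta_e$ of the maximum. Ismaili Alaoui, Lachish, and Mande [14] find a vertex that reaches a $1-\varepsilon$ fraction of the others in this way, deterministically, with $O_\varepsilon(n^{4/3})$ queries to each tournament. Our goal is to reach one unknown vertex with high probability, using $O(1)$ queries to the expert tournament.

Several of our tools are known. Stable problems turn out to be the bottleneck problems of Edmonds and Fulkerson [11]. Lemma 1 is a discrete form of the characterization of continuous order-invariant functions as lattice polynomials (see Marichal [15]). The distribution in Lemma 3 is a *maximal lottery* [13], which also underlies the bound on fractional domination in tournaments [5]. Approximating it by letting a bandit algorithm play against itself comes from the literature on dueling bandits [3, 10]. Our version uses the polynomial potential of Audibert and Bubeck [7] with implicit exploration [16]. Theorem 6 uses iterative reweighting in the style of Clarkson [9].

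## 3. MODELING SELECTION WITH EXPERTS

### 3.1 Threshold Model with Experts

The input is a set $L$ of $n$ elements with unknown real values $v(x)$, fixed before the algorithm starts. A worker with threshold $\delta$ receives two distinct elements and declares a winner. If their values differ by more than $\delta$, the larger one wins. Otherwise the answer is arbitrary. It may depend on the values and on the entire execution so far, but not on future random choices. Thus

$$x \text{ beats } y\quad\Longrightarrow\quad v(x)\ge v(y)-\delta. \tag{1}$$

Naïve workers have threshold $\delta_n>0$, and experts have threshold $\delta_e\in[0,\delta_n]$. This is the model analyzed in [6], with residual error probabilities equal to zero. We count naïve and expert comparisons separately, and all bounds on these counts hold in every run.

### 3.2 Selection Problems

A *ranking* lists the elements of $L$ from best to worst. A *selection problem* is a map $\Phi$, known to the algorithm, from rankings to elements of $L$. Let $\pi$ rank the elements by decreasing value, with ties broken in a fixed order. The *target* is $t=v(\Phi(\pi))$, and the *error* of an output $x\in L$ is $|v(x)-t|$.

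We call $\Phi$ *stable* if, whenever two rankings $\pi,\pi'$ differ by a swap of adjacent elements $a,b$, either

$$\Phi(\pi)=\Phi(\pi')\qquad\text{or}\qquad\{\Phi(\pi),\Phi(\pi')\}=\{a,b\}.$$

The following lemma, proved in Appendix A.1, describes these problems.

**LEMMA 1.** *A problem $\Phi$ is stable if and only if there is a family of subsets of $L$, called feasible sets, with the following properties. The family is closed under supersets, contains $L$, and does not contain $\emptyset$. For every $\pi$, the element $\Phi(\pi)$ is the last element of the shortest feasible prefix of $\pi$.*

For the $k$th largest element, the feasible sets are those of size at least $k$. For the bottleneck edge of a widest path, they are the edge sets that connect the two terminals. For a game tree, they are the sets of leaves in which the maximizer can force the game to end.

A set is *blocking* if it meets every feasible set, or equivalently, if its complement is not feasible. By Lemma 1,

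$$\{x:v(x)\ge t\}\text{ is feasible}\qquad\text{and}\qquad\{x:v(x)\le t\}\text{ is blocking}. \tag{2}$$

In particular, $t=\max_{A\text{ feasible}}\min_{x\in A}v(x)$.

**Duality.** Negating the values and reversing all rankings and answers turns a stable problem into another stable problem, with target $-t$. This exchanges the feasible sets with the blocking sets.

**Width.** The *width* $m$ of a stable problem is the largest size of an inclusion-minimal feasible set or an inclusion-minimal blocking set. For the $k$th largest element, $m=\max\{k,n-k+1\}$.

Only problems with few possible answers have small width. Indeed, the Boolean function "$A$ is feasible" has certificates of size at most $m$, and hence a decision tree of depth at most $m^2$ [8]. It depends on every element that $\Phi$ can return. A stable problem with $r$ possible answers therefore has

$$m\ge\sqrt{\log_2 r}. \tag{3}$$

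## 4. FINDING THE TARGET ELEMENT

### 4.1 An Algorithm with a Constant Number of Expert Comparisons

The algorithm has two phases. A short list cannot be guaranteed to contain the correct answer, so the first phase produces a probability distribution on $L$ instead.

**PROBLEM 1.** *Using only naïve workers, return a distribution $p$ and a direction, up or down, such that:*

- *if the direction is up, every element in the support has value at most $t+\delta_n$, and $p\{x:v(x)\ge t-\delta_n\}\ge\alpha$;*
- *if the direction is down, every element in the support has value at least $t-\delta_n$, and $p\{x:v(x)\le t+\delta_n\}\ge\alpha$.*

We call such an output a *one-sided lottery of quality $\alpha$*. One-sidedness is essential. Experts can tell which of two samples is larger, but not which is closer to the target. If all the bad samples lie on one known side of the target, it suffices to move away from that side. By symmetry, we state the second phase only for the upward direction.

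**PROBLEM 2.** *Given a distribution $p$ with $p\{x:v(x)\ge\tau\}\ge\frac12-\gamma$ for an unknown $\tau$, use few expert comparisons to return an element of its support with value at least $\tau-\delta_e$.*

> **Algorithm 1: Solve a stable problem**
>
> 1. Obtain a distribution $p$ and a direction from Algorithm 2.
> 2. Return the output of Algorithm 3 on $p$. If the direction is down, reverse every expert answer.

#### 4.1.1 First phase

We begin with a naïve all-play-all tournament. Let $\mathrm{In}(x)$ consist of $x$ and the elements that beat it, and define

$$S=\{x\in L:\mathrm{In}(x)\text{ is feasible}\}.$$

The next lemma shows that every element is certified on one side of the target, and that one of the two resulting classes reaches the target. This reduces every stable problem to finding a maximum or a minimum.

**LEMMA 2.** *Every $x\in S$ has $v(x)\le t+\delta_n$, and every $x\notin S$ has $v(x)\ge t-\delta_n$. If $S$ is blocking, it contains an element of value at least $t$. Otherwise $L\setminus S$ contains an element of value at most $t$.*

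PROOF. We use (2) throughout. If $x\in S$, the feasible set $\mathrm{In}(x)$ contains some $y$ with $v(y)\le t$. Either $y=x$ or $y$ beats $x$, so $v(x)\le t+\delta_n$ by (1).

If $x\notin S$, then $\mathrm{In}(x)$ does not contain the feasible set $\{y:v(y)\ge t\}$. Hence $x$ beats some $y$ with $v(y)\ge t$, and $v(x)\ge t-\delta_n$.

If $S$ is blocking, it meets the feasible set $\{y:v(y)\ge t\}$. Otherwise $L\setminus S$ is feasible, and it meets the blocking set $\{y:v(y)\le t\}$. □

We do not know which element of the class reaches the target, so we use a distribution that does well against all of them.

**LEMMA 3** (maximal lottery [13]). *For every nonempty $C\subseteq L$ there is a distribution $p$ on $C$ such that $p(\mathrm{In}(y))\ge1/2$ for all $y\in C$.*

PROOF. Consider the zero-sum game in which the players choose $x,y\in C$. The first player receives $1$ if $x$ beats $y$, $-1$ if $y$ beats $x$, and $0$ if $x=y$. The game is symmetric, so its value is $0$. An optimal strategy $p$ therefore gives the elements that beat $y$ at least as much mass as those that lose to $y$. The latter have mass at most $1/2$. □

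> **Algorithm 2: Find a one-sided lottery**
>
> 1. Run a naïve all-play-all tournament and compute $S$.
> 2. If $S$ is blocking, return the distribution of Lemma 3 for $C=S$, with direction up.
> 3. Otherwise return the distribution of Lemma 3 for $C=L\setminus S$ in the reversed tournament, with direction down.

**LEMMA 4.** *Algorithm 2 returns a one-sided lottery of quality $1/2$.*

PROOF. In step 2, Lemma 2 bounds all values in the support by $t+\delta_n$ and provides $y\in S$ with $v(y)\ge t$. The set $\mathrm{In}(y)$ has mass at least $1/2$, and its elements have value at least $t-\delta_n$.

In step 3, all values in the support are at least $t-\delta_n$, and some $y\notin S$ has $v(y)\le t$. At least half of the mass lies on $y$ and the elements that lose to $y$. These have value at most $t+\delta_n$. □

#### 4.1.2 Second phase

The obvious approach is to draw a few samples and run 2-MaxFind on them. This loses $2\delta_e$, which is unavoidable if we compete with the *best* sample. Here we only have to compete with about half of the samples, and this lets us lose just $\delta_e$.

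The idea is that a bad sample loses to every good one, so it wins at most about half of its comparisons. The bad samples also play each other, so few of them can come close to that bound. We therefore choose at random among the samples whose scores are near or above the average.

> **Algorithm 3: Choose among $s$ samples**
>
> 1. Draw $x_1,\dots,x_s$ independently from $p$.
> 2. Run an expert all-play-all tournament on the indices $1,\dots,s$. If $x_i=x_j$, the smaller index wins without a comparison. Let $d_i$ be the number of wins of index $i$.
> 3. Set $w_i=\max\{0,\ d_i-\frac{s-1}{2}+\frac{\sqrt s}{2}\}$.
> 4. Choose an index $I$ with probability proportional to its weight, and return $x_I$.

Let $G=\{i:v(x_i)\ge\tau\}$. An index *misses* if it is outside $G$ and loses to every index in $G$. If $I$ does not miss, then $v(x_I)\ge\tau-\delta_e$ by (1).

**LEMMA 5.** *Suppose that $p\{x:v(x)\ge\tau\}\ge\frac12-\gamma$, where $0\le\gamma\le\frac12$. Then, whatever the experts answer,*

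$$\mathbf P(I\text{ misses})\le\frac{(1+2\gamma\sqrt s)^2+1}{4\sqrt s}.$$

PROOF. Let $\lambda=\sqrt s/2$ and $g=|G|$. The average of the $d_i$ is $(s-1)/2$, so $\sum_iw_i\ge s\lambda$.

Let $B$ be the set of indices that miss and have positive weight, and let $b=|B|$. These indices have $\binom b2$ wins against each other and none against $G$. They have at most $b(s-g-b)$ wins against the remaining indices. Put $D=s/2-g+\lambda$ and $D_+=\max\{D,0\}$. Then

$$\sum_{i\in B}w_i\le b\left(\frac{b-1}{2}+s-g-b-\frac{s-1}{2}+\lambda\right)=b\left(D-\frac b2\right)\le\frac{D_+^2}{2}.$$

Given the samples and the answers, $I$ therefore misses with probability at most $D_+^2/(2s\lambda)=D_+^2/s^{3/2}$. This bound depends only on the samples.

The variable $g$ is binomial with success probability at least $\frac12-\gamma$, and $D_+^2$ is nonincreasing in $g$. For an upper bound we may thus assume that the success probability equals $\frac12-\gamma$. In that case

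$$\mathbf E[D_+^2]\le\mathbf E[D^2]\le(\gamma s+\lambda)^2+\frac s4=\frac s4\left((1+2\gamma\sqrt s)^2+1\right).$$

Dividing by $s^{3/2}$ proves the lemma. □

### 4.2 Analysis of the Algorithm

**THEOREM 1.** *For every stable problem, every input, and every integer $s\ge1$, Algorithm 1 has error at most $\delta_n+\delta_e$ with probability at least $1-\frac1{2\sqrt s}$. It makes $\binom n2$ naïve and at most $\binom s2$ expert comparisons. In particular, $O(\eta^{-4})$ expert comparisons suffice for failure probability $\eta$.*

PROOF. Condition on the first phase. If the direction is up, Lemma 4 allows us to apply Lemma 5 with $\tau=t-\delta_n$ and $\gamma=0$. With the stated probability, the output has value at least $t-\delta_n-\delta_e$. It belongs to the support of $p$, so its value is at most $t+\delta_n$.

If the direction is down, the reversed expert answers are valid for the values $-v$. The same argument applies with $\tau=-t-\delta_n$. □

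Each phase submits a single batch of comparisons. The remaining computation is dominated by $n+1$ feasibility tests and one linear program. Taking $s=25$ gives the 300 comparisons mentioned in the introduction.

### 4.3 Lower Bounds

We first show that stability is necessary.

**THEOREM 2.** *Suppose that $\delta_e>0$ and that $\Phi$ is not stable. For every $E>0$ and every algorithm, however many comparisons it makes, there is an input on which its error exceeds $E$ with probability at least $1/2$.*

PROOF. Let $\pi,\pi'$ differ by a swap of adjacent elements $a,b$ and violate stability. Write $c=\Phi(\pi)$ and $c'=\Phi(\pi')$. Choose values $v$ with ranking $\pi$ in which $a$ and $b$ differ by $\delta_e$, and all other consecutive gaps exceed $2E+2\delta_e$. Obtain $v'$ by exchanging the values of $a$ and $b$.

Answering according to $\pi$ is valid for both classes of workers on both inputs. The output therefore has the same distribution on the two inputs. Since $c\ne c'$ and $\{c,c'\}\ne\{a,b\}$, every $x$ satisfies

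$$|v(x)-v(c)|+|v'(x)-v'(c')|\ge|v(c)-v(c')|-2\delta_e>2E.$$

Thus every output has error above $E$ on at least one of the two inputs. □

For stable problems we embed an instance of max-finding. By duality, we may assume that the width $m$ is attained by a minimal blocking set $C$. We give value $4\delta_n$ to all elements outside $C$, and values at most $2\delta_n$ to those in $C$. The set $L\setminus C$ is not feasible, but by minimality it becomes feasible when any element of $C$ is added. Hence $t$ is the largest value in $C$, and every output outside $C$ has error at least $2\delta_n$. Comparisons involving an element outside $C$ are answered correctly, with ties broken in a fixed order.

**THEOREM 3.** *Consider a stable problem of width $m\ge3$ and an algorithm that makes at most $q$ expert comparisons and any number of naïve ones. There is an input, with answers fixed in advance, on which its error is below $\delta_n+\delta_e$ with probability at most*

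$$\frac12+\frac{2q+1}{m-1}.$$

*For $q=0$, the same statement holds with $2\delta_n$ in place of $\delta_n+\delta_e$.*

PROOF. Choose $C'\subseteq C$ of odd size $m'\ge m-1$. If an element of $C$ is left over, give it value $-\delta_n$ and let it lose all its comparisons. Fix a tournament $T$ on $C'$ in which every element has $(m'-1)/2$ wins.

Pick $M\in C'$ uniformly at random. Give $M$ the value $\delta_n+\delta_e$, give the elements that beat $M$ in $T$ the value $\delta_e$, and give the rest of $C'$ the value $0$. Within $C'$, naïve workers follow $T$. Experts also follow $T$, except that $M$ always wins. Both sets of answers are valid.

Fix the random choices of the algorithm, and consider the *reference run* in which both classes follow $T$. This is a valid run when all of $C'$ has value $0$. It shows at most $2q$ elements to the experts and returns some $x$.

Unless $M$ is one of these $2q$ elements, the actual run equals the reference run. Its error can then be below $\delta_n+\delta_e$ only if $x=M$ or $x$ beats $M$ in $T$. This happens for at most $(m'+1)/2$ choices of $M$. The success probability is thus at most $\frac12+\frac{2q+1/2}{m'}$, and averaging yields a fixed $M$ with the same bound.

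An algorithm with $q=0$ is unaffected by $\delta_e$, so the last claim follows by taking $\delta_e=\delta_n$. □

**COROLLARY 1.** *Fix $\eta\in(0,1/2)$ and a sequence of stable problems whose number of possible answers tends to infinity. The smallest error that can be guaranteed with probability $1-\eta$ along the sequence is $2\delta_n$ without experts, and $\delta_n+\delta_e$ with $O(1)$ expert comparisons. Allowing $o(m)$ expert comparisons does not reduce it further.*

PROOF. The width tends to infinity by (3), so the lower bounds follow from Theorem 3. The upper bounds follow from Theorem 1, where in the first case naïve workers take the place of the experts. □

**Remark.** This also determines the optimal error with more than two classes, an extension suggested in [6]. Let the thresholds be $\delta_1\ge\dots\ge\delta_k$. Suppose that the first $i<k$ classes are unlimited, where $\delta_i>0$, and that the others share a budget between a sufficiently large constant and $o(m)$. Then the optimal error is $\delta_i+\delta_k$. The lower bound carries over because an answer that is valid for one threshold is valid for every larger one.

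With perfect experts we can determine the worth of each individual comparison. The proof is in Appendix A.2.

**THEOREM 4.** *Let $\delta_e=0$, and consider stable problems of width $m$ with unlimited naïve comparisons.*

1. *With $q$ expert comparisons, error at most $\delta_n$ is attainable with failure probability at most $2^{-(q+1)}$. For fixed $q$ and $m\to\infty$, every algorithm has error at least $2\delta_n$ on some input with probability at least $(1-o(1))2^{-(q+1)}$.*
2. *A deterministic algorithm attains error at most $\delta_n$ with at most $\log_2m$ expert comparisons. Any algorithm whose error is always below $2\delta_n$ needs at least $\log_2m-2\log_2\log_2m-O(1)$ of them.*

## 5. REDUCING THE WORK OF THE CROWD

In this section $\eta\in(0,1/2]$.

### 5.1 Max-Finding with Linearly Many Comparisons

Let $M$ be a maximum element. No value exceeds $v(M)$, so every lottery is one-sided. It remains to put about half of the mass on

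$$U=\{x:v(x)\ge v(M)-\delta_n\}.$$

We repeatedly compare two samples from a distribution and penalize the loser. Only elements of $U$ can beat $M$. Thus, if $U$ had too little mass, $M$ would be penalized less than the others and would itself gain mass.

> **Algorithm 4: Find a lottery for the maximum**
>
> *Parameters:* $\gamma\in(0,1/2]$ and $\ell\ge1$.
>
> 1. Set $R=\lceil36n\ell/\gamma^2\rceil$, $\theta=1/\sqrt R$, and $\kappa=\sqrt{\ell/(nR)}$. Set $K_x=0$ for all $x$.
> 2. For $r=1,\dots,R$:
>    - Set $p_r(x)=\theta^{-2}(K_x-\nu)^{-2}$, where $\nu<\min_xK_x$ is the unique number for which these probabilities sum to $1$.
>    - Draw $a,b$ independently from $p_r$. If $a=b$, let $j=a$. Otherwise let $j$ be the loser of a naïve comparison between them.
>    - Increase $K_j$ by $1/(p_r(j)+\kappa)$.
> 3. Return $p=\frac1R\sum_rp_r$.

**LEMMA 6.** *With probability at least $1-2e^{-\ell}$, Algorithm 4 returns a distribution with $p(U)\ge\frac12-\gamma$.*

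The proof is in Appendix A.3.

**THEOREM 5.** *On every input, the maximum can be approximated with failure probability at most $\eta$*

1. *with error $\delta_n+\delta_e$, using $O(n\eta^{-2}\log(1/\eta))$ naïve and $O(\eta^{-4})$ expert comparisons;*
2. *with error $\delta_n+2\delta_e$, using $O(n\log(1/\eta))$ naïve and $O(\log^{3/2}(1/\eta))$ expert comparisons.*

PROOF. Run Algorithm 4 with $\ell=\ln(4/\eta)$, so that it fails with probability at most $\eta/2$.

For the first claim, take $s=\lceil25/(4\eta^2)\rceil$ and $\gamma=1/(2\sqrt s)$, and apply Algorithm 3. By Lemma 5 with $\tau=v(M)-\delta_n$, the chosen index misses with probability at most $5/(4\sqrt s)\le\eta/2$.

For the second claim, take $\gamma=1/4$ and draw $\lceil4\ln(2/\eta)\rceil$ samples. One of them lies in $U$, except with probability at most $\eta/2$. Run 2-MaxFind with experts on the samples. □

The algorithm of [6] may discard the maximum when $u_n=|U|$ is underestimated. We can keep its guarantee for correct estimates and add ours for all estimates.

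**COROLLARY 2.** *Fix $\eta$. Given any positive integer $\hat u$, one can use $O(n\hat u)$ naïve and $O(\hat u^{3/2})$ expert comparisons to return an element that is within $\delta_n+\delta_e$ of the maximum with probability at least $1-\eta$. If $\hat u\ge u_n$, it is always within $2\delta_e$.*

PROOF. The filter of [6, Lemma 3], run with parameter $\hat u$, makes $O(n\hat u)$ naïve comparisons and returns a set $Z$ of fewer than $2\hat u$ elements. This set contains $M$ if $\hat u\ge u_n$.

Also run the first algorithm of Theorem 5. Let $Q$ consist of $x_I$ and the samples whose indices lost to $I$. Have experts compare every element of $Z\setminus Q$ with every element of $Q$, and let $Z'\subseteq Z\setminus Q$ contain those that win all these comparisons. Return $x_I$ if $Z'$ is empty. Otherwise return the output of 2-MaxFind with experts on $Z'$. Since $|Q|=O(1)$, the costs are as claimed.

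In both cases the output $y$ satisfies $v(y)\ge v(x)-\delta_e$ for every $x\in Q$. If $I$ does not miss, then $Q$ meets $U$, which proves the first guarantee. Each $z\in Z\setminus Z'$ belongs to $Q$ or lost to an element of $Q$, so $v(y)\ge v(z)-2\delta_e$. For $z\in Z'$, this inequality is the guarantee of 2-MaxFind. □

### 5.2 Stable Problems with Fixed Answers

The quadratic tournament can also be avoided for general stable problems, if the crowd's mistakes do not react to the algorithm. We compare only logarithmically many pivots with the rest of the input. The proof is in Appendix A.4.

**THEOREM 6.** *Suppose that the naïve answer for each pair is fixed in advance. Then every stable problem can be solved with error $\delta_n+2\delta_e$ and failure probability at most $\eta$, using $O(n\log(n/\eta))$ naïve and $O(\log^{3/2}(1/\eta))$ expert comparisons.*

## 6. CONCLUSIONS

Every stable selection problem of large width responds to a small expert budget in the same way. A constant number of expert comparisons lowers the optimal worst-case error from $2\delta_n$ to $\delta_n+\delta_e$. It cannot be lowered further until the budget is proportional to the width. These guarantees concern the value of a single returned element. They do not cover larger outputs, such as a widest path or a full ranking.

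Two questions about cost remain open. The first is whether $\mathrm{polylog}(1/\eta)$ expert comparisons suffice for error $\delta_n+\delta_e$, as they do for the maximum with error $\delta_n+2\delta_e$. The second is whether nearly linearly many naïve comparisons suffice for the optimal error on every stable problem, as they do for the maximum.

## 7. REFERENCES

[1] J. Acharya, M. Falahatgar, A. Jafarpour, A. Orlitsky, and A. T. Suresh. Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016.

[2] Y. Afek, E. Gafni, and N. Linial. A king in every two consecutive tournaments. arXiv preprint, 2019.

[3] N. Ailon, Z. Karnin, and T. Joachims. Reducing dueling bandits to cardinal bandits. In *ICML*, 2014.

[4] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015. Preliminary version in *ICALP*, 2009.

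[5] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. *J. Combin. Theory Ser. B*, 96(3), 2006.

[6] A. Anagnostopoulos, L. Becchetti, A. Fazzone, I. Mele, and M. Riondato. The importance of being expert: Efficient max-finding in crowdsourcing. In *SIGMOD*, 2015.

[7] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. In *COLT*, 2009.

[8] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: A survey. *Theoret. Comput. Sci.*, 288(1), 2002.

[9] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2), 1995.

[10] M. Dudík, K. Hofmann, R. E. Schapire, A. Slivkins, and M. Zoghi. Contextual dueling bandits. In *COLT*, 2015.

[11] J. Edmonds and D. R. Fulkerson. Bottleneck extrema. *J. Combin. Theory*, 8(3), 1970.

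[12] P. Erdős. On a problem in graph theory. *Math. Gazette*, 47, 1963.

[13] P. C. Fishburn. Probabilistic social choice based on simple voting comparisons. *Rev. Econom. Stud.*, 51(4), 1984.

[14] Z. Ismaili Alaoui, O. Lachish, and N. S. Mande. A king for almost everyone. arXiv:2611.03838, 2026.

[15] J.-L. Marichal. On order invariant synthesizing functions. *J. Math. Psych.*, 46(6), 2002.

[16] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[17] L. Oettershagen. Top-$k$ on a budget: Adaptive ranking with weak and strong oracles. arXiv:2601.20989, 2026.

[18] J. Steinhardt, G. Valiant, and M. Charikar. Avoiding imposters and delinquents: Adversarial crowdsourcing and peer prediction. arXiv:1606.05374, 2016.

[19] C. Trevisan. Sorting and selection in rounds with adversarial comparisons. arXiv:2310.09483, 2023.

[20] E. Vitercik, M. Zampetakis, and D. Zhang. Sorting from crowdsourced comparisons using expert verifications. arXiv:2310.14113, 2023.

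## APPENDIX

## A. MISSING PROOFS

### A.1 Proof of Lemma 1

Suppose that $\Phi$ is stable, and let $A\subseteq L$. Any two rankings that have $A$ as a prefix are connected by adjacent swaps inside $A$ or inside $L\setminus A$. By stability, such a swap does not change whether the answer belongs to $A$. Call $A$ feasible if the answer belongs to $A$ for these rankings.

A prefix of $\pi$ is then feasible exactly when it contains $\Phi(\pi)$. This gives the description of $\Phi$, and shows that $L$ is feasible and $\emptyset$ is not. Any two nested sets are prefixes of a common ranking, so feasibility is closed under supersets.

Conversely, let $\Phi$ be defined by such a family. Swapping positions $i$ and $i+1$ changes only the prefix set of length $i$. If the prefix of length $i-1$ is feasible, or the prefix of length $i+1$ is not, the answer is unchanged. Otherwise the answer is one of the two swapped elements, both before and after the swap. □

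### A.2 Proof of Theorem 4

**Upper bounds.** Run Algorithm 2, and suppose by symmetry that the direction is up. Draw $q+1$ samples and find the largest with $q$ expert comparisons. By Lemma 4, its error is at most $\delta_n$ except with probability at most $2^{-(q+1)}$.

For the deterministic algorithm, take a minimal blocking subset of $S$. It has at most $m$ elements, and one of them has value at least $t$. Repeatedly select an element that beat at least half of the other remaining elements of this subset, and remove it together with those it beat. A step on $k$ elements leaves at most $(k-1)/2$, so at most $\log_2(m+1)$ elements are selected. One of them has value at least $t-\delta_n$, and all have value at most $t+\delta_n$. The experts find the largest with at most $\log_2(m+1)-1\le\log_2m$ comparisons.

**Lower bounds.** We use the embedding of Section 4.3, with $|C|=m$, and a random tournament in the manner of Erdős [12]. Put $\mu=2^{-(q+1)}(m-2q-1)$, and suppose that $\varepsilon\in(0,1)$ satisfies

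$$\varepsilon^2\mu/2>(2q+1)\ln m. \tag{4}$$

A *pattern* $(F,x)$ consists of a set $F$ of at most $q$ pairs from $C$ and an element $x\in C$. Given a tournament on $C$, say that $M\in C$ *fits* the pattern if

- $M$ differs from $x$ and belongs to no pair in $F$;
- $M$ beats $x$; and
- for each pair in $F$, $M$ beats both elements or loses to both.

At least $m-2q-1$ elements satisfy the first condition. For each of them, the other conditions are at most $q+1$ homogeneous linear equations over $\mathrm{GF}(2)$ in the bits $[y\text{ beats }M]$. In a uniformly random tournament they hold with probability at least $2^{-(q+1)}$, independently for different $M$.

By a Chernoff bound, fewer than $(1-\varepsilon)\mu$ elements fit with probability at most $e^{-\varepsilon^2\mu/2}$. There are at most $m^{2q+1}$ patterns. By (4), there is therefore a tournament $T$ in which at least $(1-\varepsilon)\mu$ elements fit each pattern.

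Pick $M\in C$ uniformly at random. Give it value $2\delta_n$, give the elements that beat it in $T$ value $\delta_n$, and give the rest of $C$ value $0$. Naïve workers follow $T$, which is valid. Experts answer correctly and break ties in a fixed order.

Fix the random choices of the algorithm. Consider the reference run in which, within $C$, naïve workers follow $T$ and experts follow the fixed order. This run is valid when all values in $C$ are equal. Let $F$ be its set of expert comparisons within $C$. Let $x$ be its output, or an arbitrary element of $C$ if the output lies outside $C$.

If $M$ fits $(F,x)$, every pair in $F$ is a tie, so the actual run equals the reference run. The output then has value $0$ or lies outside $C$, and its error is at least $2\delta_n$. Hence on some input the failure probability is at least $(1-\varepsilon)\mu/m$.

For fixed $q$ and large $m$, condition (4) holds with $\varepsilon=m^{-1/3}$, which proves the first lower bound. With $\varepsilon=1/2$, it holds for all $q\le\log_2m-2\log_2\log_2m-c$, where $c$ is an absolute constant. This proves the second. □

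### A.3 Proof of Lemma 6

Define the potential

$$\Psi(K)=\max_{\nu<\min_xK_x}\left(\nu-\sum_x\frac1{\theta^2(K_x-\nu)}\right).$$

The expression is strictly concave in $\nu$, and its derivative vanishes at the $\nu$ used by the algorithm. Initially $\Psi=-2\sqrt n/\theta$, and at all times $\Psi\le K_M$.

**A lower bound on $K_M$.** Consider round $r$. Write $z=p_r(j)$ and $\Delta=1/(z+\kappa)$, so that $K_j-\nu=1/(\theta\sqrt z)$ before the update. Evaluating the new potential at the old $\nu$ shows that $\Psi$ increases by at least

$$\frac1{\theta^2}\left(\frac1{K_j-\nu}-\frac1{K_j-\nu+\Delta}\right)=\frac{z}{z+\kappa+\theta\sqrt z}.$$

Denote this quantity by $1-\xi_r$. Then $0\le\xi_r\le1$ and $\xi_r\le\kappa/z+\theta/\sqrt z$.

Let $\mathbf E_r$ denote expectation conditioned on everything before round $r$. Whatever the adversary does, $j=x$ with conditional probability at most $2p_r(x)$. Since $\sum_x\sqrt{p_r(x)}\le\sqrt n$, we get

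$$\mathbf E_r[\xi_r]\le2(\kappa n+\theta\sqrt n)=:\rho.$$

On $[0,1]$ we have $e^\xi\le1+2\xi$, so $\mathbf E_r[e^{\xi_r}]\le e^{2\rho}$. By Markov's inequality, $\sum_r\xi_r\le2\rho R+\ell$ with probability at least $1-e^{-\ell}$. In that case the final penalty satisfies

$$K_M\ge R-2\rho R-\ell-2\sqrt n/\theta. \tag{5}$$

**An upper bound on $K_M$.** The element $M$ is penalized only if one draw is $M$ and the other lies in $U$. This includes the case $a=b=M$, and it has conditional probability at most $2p_r(M)p_r(U)$.

Let $Y_r$ be the increase of $K_M$ in round $r$. The inequality $e^y-1\le y/(1-y)$, applied with $y=\kappa/(p_r(M)+\kappa)$, gives

$$\mathbf E_r[e^{\kappa Y_r}]\le1+2p_r(M)p_r(U)\frac{\kappa}{p_r(M)}\le e^{2\kappa p_r(U)}.$$

Thus $\exp\big(\kappa\sum_r(Y_r-2p_r(U))\big)$ has expectation at most $1$. With probability at least $1-e^{-\ell}$,

$$K_M\le2R\,p(U)+\ell/\kappa. \tag{6}$$

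**Combining the bounds.** Substitute the values of $\theta$ and $\kappa$ into (5) and (6), and use $1\le\ell\le R$. We obtain

$$2R\,p(U)\ge R-5\sqrt{nR\ell}-6\sqrt{nR}-\ell\ge R-12\sqrt{nR\ell}.$$

Hence $p(U)\ge\frac12-6\sqrt{n\ell/R}\ge\frac12-\gamma$. □

### A.4 Proof of Theorem 6

The fixed answers define a tournament, and hence the sets $\mathrm{In}(x)$ and $S$ of Section 4.1.1. Say that $x$ *guards* $y$ if

$$\big(x\in S\text{ and }x\in\mathrm{In}(y)\big)\qquad\text{or}\qquad\big(x\notin S\text{ and }y\in\mathrm{In}(x)\big).$$

Comparing $x$ with all other elements reveals whether $x\in S$ and which elements it guards.

If $x$ and $y$ are both in $S$ or both outside $S$, then at least one guards the other. Therefore, for independent draws $x,y$ from any distribution $\sigma$,

$$\mathbf P(x\text{ guards }y)\ge\frac{\sigma(S)^2+(1-\sigma(S))^2}{2}\ge\frac14. \tag{7}$$

Give every element weight $1$, and perform $R=\lceil22\ln(2n/\eta)\rceil$ rounds. In each round, draw a pivot with probability proportional to its weight, compare it with all other elements, and halve the weights of those it guards. This takes fewer than $nR$ naïve comparisons.

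By (7), the expected final total weight is at most $n(7/8)^R$. An element guarded in fewer than $R/8$ rounds has weight above $2^{-R/8}$. By Markov's inequality, such an element exists with probability at most

$$n\left(\tfrac78\cdot2^{1/8}\right)^R\le ne^{-R/22}\le\eta/2.$$

If one exists, return an arbitrary element. Otherwise let $C$ be the set of elements guarded in at least $R/16$ rounds by pivots in $S$. Every element outside $C$ is then guarded in at least $R/16$ rounds by pivots outside $S$.

If $C$ is blocking, it contains some $y$ with $v(y)\ge t$. Let $p$ be uniform over the pivots in $S$, counted with multiplicity. Then $p(\mathrm{In}(y))\ge1/16$. By Lemma 2, $p$ is a one-sided lottery of quality $1/16$ with direction up.

If $C$ is not blocking, then $L\setminus C$ is feasible and contains some $y$ with $v(y)\le t$. Let $p$ be uniform over the pivots outside $S$, counted with multiplicity. At least $1/16$ of them guard $y$, and so have value at most $t+\delta_n$. By Lemma 2, $p$ is a one-sided lottery of quality $1/16$ with direction down.

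Finally, draw $\lceil16\ln(2/\eta)\rceil$ samples from $p$. Except with probability at most $\eta/2$, one of them is within $\delta_n$ of $t$. Run 2-MaxFind with experts on the samples, reversing the answers if the direction is down. By one-sidedness, the output has error at most $\delta_n+2\delta_e$. □
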